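\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\gmix}{\gamma_{\mathrm{mix}}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of Eigenvector Approximation\\ in Asynchronous Gossip Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mallmann-Trenn, Musco and Musco showed that the nodes of an asynchronous gossip network can approximate the top $k$ eigenvectors of their communication matrix by running Oja's algorithm followed by a distributed Cholesky orthogonalization. We give a short, self-contained proof of their theorem, for the same protocol, the same parameters and every $k$. Beyond textbook linear algebra, it uses only Markov's inequality and the boundedness of the Gaussian density.

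The analysis of Oja's algorithm comes down to two expected determinants, and the analysis of orthogonalization involves no condition number. The proof also shows that both stages can be run for fewer rounds than the original theorem prescribes.
\end{abstract}

\section{Introduction}

In an asynchronous gossip network, one random pair of nodes communicates at a time. The leading eigenvectors of the matrix of communication probabilities reveal the network's communities, so it is useful for each node to learn its own entries of these vectors. Mallmann-Trenn, Musco and Musco \cite{MMM} observed that Oja's streaming algorithm \cite{Oja} suits this task, since each of its updates involves only the two nodes that have just met. Their main result \cite[Theorem~3.4]{MMM} bounds the number of rounds needed to approximate each of the top $k$ eigenvectors.

The protocol is much simpler than its analysis. The first half of that analysis adapts the long, multi-epoch convergence proof of Allen-Zhu and Li \cite{AL} to a fixed step size, using their main lemmas as given. The second half treats the final orthogonalization. It combines perturbation theorems for Cholesky factors and linear systems with bounds on both extreme singular values of the last iterate.

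\paragraph{Our contributions}
We replace both halves by direct arguments. The theorem of \cite{MMM} is Corollary~\ref{cor:mmm} below, and Appendices~\ref{app:oja} and~\ref{app:orth} contain its entire proof.

\medskip\noindent\textbf{Oja's method from two determinants.}
Oja's method applies a random matrix product $B$ to a Gaussian matrix. We first apply $B$ to the true top $i$ eigenvectors instead. Two moment computations show that their span barely moves, and give the growth rate of the volume they enclose. Comparing this volume with those obtained by adding or deleting \emph{one} eigenvector shows that $B$ has a large gap after its $i$th singular value. Because of this gap, $B$ sends a Gaussian start to nearly the same subspace. No event concerning an intermediate iterate is ever needed.

\medskip\noindent\textbf{Orthogonalization without conditioning.}
A Gram matrix is a sum of positive semidefinite terms, one per node, and gossip averaging only perturbs their weights. Each node therefore obtains a \emph{multiplicative} approximation to it, however ill-conditioned it is.

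\medskip\noindent\textbf{Fewer rounds.}
For error $\epsilon$ and failure probability $\delta$, the factor $k^3/(\epsilon^3\delta^2)$ in the length of the first stage drops to $k/(\epsilon\delta)$. The length of the second stage no longer involves the eigenvalue gap, and is logarithmic in $1/\epsilon$. An additive $e^{-\Theta(n)}$ disappears from the failure probability.

\paragraph{Related work}
For $k=1$, Jain et al.\ \cite{JJKNS} analyze Oja's method through low moments of the whole product $B$, and we adopt their viewpoint; see also \cite{HNTW}. For general $k$, Huang, Niles-Weed and Ward \cite{HNW} simplified \cite{AL} with a two-phase argument based on Schatten-norm smoothness and nested good events. Their bound depends on an almost-sure bound on the samples rather than on the sum of the top $k$ eigenvalues, which can cost a factor $n$ in an $n$-node network.

The closest work, and the simplest earlier approach to general $k$ that we know, is due to Pham, Rinaldo and Sarkar \cite{PRS}. They identify rank-$k$ Oja with rank-one Oja on the $k$th exterior power, prove anti-concentration for the lifted start, and extend \cite{JJKNS} to that space (their Sections 8 and 9). Lemma~\ref{lem:moments} below can be read as two moments of their lifted process. Their Theorem~1 allows varying step sizes and has a finer noise term than ours. However, after $T$ steps of size $\eta$ it contains the term $\binom nk e^{-2\eta T\gap}$, so it needs $\eta T\gap\gtrsim k\log(n/k)$. The theorem of \cite{MMM} allows no such factor $k$. Adding or deleting a single column is what avoids it here, and this step also replaces the lifted anti-concentration bound and the error recursion. Volumes are likewise used by Buzaglo et al.\ \cite{BGHS} to bound the regret of Oja's method, again at a cost of $\log\binom nk$ for the start.

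Several ingredients are classical. Ratios of volumes give the Lyapunov exponents of a random product \cite{BL}. Lemma~\ref{lem:start} is a variant of the usual analysis of a Gaussian start in subspace iteration \cite{HMT}, and bounding an inverse by distances between columns is standard in random matrix theory \cite{RV,TV}. Gossip-based Cholesky orthogonalization goes back to Kempe and McSherry \cite{KM}, and the mixing estimate we use to Boyd et al.\ \cite{BGPS}. Reducing a Cholesky perturbation to one of the identity is also a known device \cite{DOV}.

\section{Preliminaries}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Logarithms are natural. A \emph{Gaussian matrix} has independent $\mathcal N(0,1)$ entries. For positive definite $R$, $\chol(R)$ is the lower triangular $L$ with positive diagonal and $LL^\top=R$.

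For $X$ of full column rank, let $X^+=(X^\top X)^{-1}X^\top$, let $P_X=XX^+$ be the orthogonal projection onto its column span, and let $\vol(X)=\det(X^\top X)^{1/2}$. A matrix with no columns has volume $1$. We use three textbook facts. First, volume is base times height:
\begin{equation}\label{eq:add}
\vol([X,y])=\vol(X)\,\norm{(I-P_X)y}.
\end{equation}
Second, let $X_{-j}$ be $X$ without its $j$th column, and let $h_j$ be the distance from that column to the span of $X_{-j}$. Cramer's rule and \eqref{eq:add} give
\begin{equation}\label{eq:delete}
\norm{X^+}_F^2=\tr\big((X^\top X)^{-1}\big)=\sum_j\frac{\vol(X_{-j})^2}{\vol(X)^2}=\sum_j h_j^{-2}.
\end{equation}
Third, for $X,Y\in\R^{n\times i}$ of rank $i$, the distance $d(X,Y)=\norm{P_X-P_Y}$ equals $\norm{(I-P_X)P_Y}$ and is the sine of the largest principal angle between the two spans \cite[\S2.5, \S6.4]{GV}. If $X$ has orthonormal columns, the cosines of the principal angles have product $|\det(X^\top Y)|/\vol(Y)$, so
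\begin{equation}\label{eq:angle}
d(X,Y)^2\le 1-\frac{\det(X^\top Y)^2}{\vol(Y)^2}.
\end{equation}

\subsection{Computational model}

We work in the model of \cite{MMM}. The nodes are $[n]=\{1,\dots,n\}$. In each round, independently of the past, one unordered pair $\{u,v\}$ of distinct nodes is drawn with probability $W_{uv}=W_{vu}$, and these two nodes update their states simultaneously. Set $W_{uu}=0$, and let $D$ be diagonal with $D_{uu}=\sum_vW_{uv}$. With $e_u$ denoting a standard basis vector, the random pair satisfies
\begin{equation}\label{eq:means}
\E\,(e_u+e_v)(e_u+e_v)^\top=D+W,\qquad \E\,(e_u-e_v)(e_u-e_v)^\top=D-W.
\end{equation}
The \emph{communication matrix} is $D+W$. We also write $H=I-\frac12D+\frac12W$, and $\lambda_2(H)$ for its second largest eigenvalue.

\section{Asynchronous Oja's algorithm}

The following protocol is Algorithm~2 of \cite{MMM}, with their Algorithm~4 as its subroutine.

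\begin{framed}
\noindent\texttt{AsynchOja}$(T,T',\eta)$, with rank $1\le k<n$ and step size $\eta>0$.
\begin{enumerate}
\item Each node $u$ draws an independent standard Gaussian vector $q_u\in\R^k$.
\item For $T$ rounds: a node $u$ that meets $v$ sets $q_u:=(1+\eta)q_u+\eta q_v$.
\item Each node sets $R_u:=n\,q_uq_u^\top$.
\item For $T'$ rounds: a node $u$ that meets $v$ sets $R_u:=(R_u+R_v)/2$.
\item Each node outputs $\chol(R_u)^{-1}q_u$.
\end{enumerate}
\end{framed}

Let $\hat V=[\hat v_1,\dots,\hat v_k]\in\R^{n\times k}$ have the outputs as its rows. A run in which some $R_u$ ends up singular counts as a failure.

\subsection{An approximation bound for Oja's method}\label{sec:oja}

Let $Q\in\R^{n\times k}$ have rows $q_u^\top$ after Step~2. Then $Q=BQ_0$, where $Q_0$ is Gaussian,
\[
B=(I+\eta x_Tx_T^\top)\cdots(I+\eta x_1x_1^\top),
\]
and $x_t=e_u+e_v$ for the pair drawn in round $t$. The matrix $B$ is invertible, so $Q$ has rank $k$ almost surely.

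We use only that the $x_t$ are i.i.d.\ with $\norm{x_t}^2\le2$. Let $M=\E x_tx_t^\top$, which is $D+W$ by \eqref{eq:means}. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_n\ge0$ and corresponding orthonormal eigenvectors by $v_1,\dots,v_n$. Put
\[
V_i=[v_1,\dots,v_i],\qquad \mu_i=\lambda_1+\dots+\lambda_i\le\tr M\le2,\qquad \mu_0=0.
\]
The following is proved in Appendix~\ref{app:oja}.

\begin{theorem}[Subspace approximation]\label{thm:oja}
Let $1\le i<n$ and $\alpha,\beta\in(0,\frac12]$, and suppose that
\[
4\eta^2T\mu_i\le\alpha^2\beta\qquad\text{and}\qquad \eta T(\lambda_i-\lambda_{i+1})\ge8\log\frac n{\alpha\beta}.
\]
If $G\in\R^{n\times i}$ is Gaussian and independent of $B$, then $d(V_i,BG)\le3\alpha$ with probability at least $1-5\beta$.
\end{theorem}

\subsection{Distributed orthogonalization and the main theorem}

Steps 3--5 approximate the Gram--Schmidt orthogonalization of $Q$. In Appendix~\ref{app:orth} we bound their error and apply Theorem~\ref{thm:oja} to each $i\le k$, obtaining the next two statements.

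\begin{theorem}[Eigenvector approximation]\label{thm:main}
Let $\Lambda,\gap,\gmix>0$ satisfy
\[
\Lambda\ge\sum_{j\le k}\lambda_j,\qquad \gap\le\min_{j\le k}(\lambda_j-\lambda_{j+1}),\qquad \lambda_2(H)\le e^{-\gmix}.
\]
Let $\epsilon,\delta\in(0,1)$ and $\ell=\log\frac{10n}{\epsilon\delta}$, and suppose that
\begin{equation}\label{eq:conditions}
\eta^2T\Lambda\le\frac{\epsilon\delta}{3000k},\qquad \eta T\gap\ge16\ell,\qquad T'\gmix\ge7\ell.
\end{equation}
Then with probability at least $1-\delta$, the output of \textup{\texttt{AsynchOja}}$(T,T',\eta)$ satisfies
\[
|\hat v_i^\top v_i|\ge1-\epsilon\quad\text{and}\quad\norm{\hat v_i}\le1+\epsilon\qquad\text{for all }i\in[k].
\]
\end{theorem}

\begin{corollary}[Theorem 3.4 of \cite{MMM}]\label{cor:mmm}
Let $\xi=n/(\delta\epsilon\,\gap)$. Theorem~\ref{thm:main} remains true when \eqref{eq:conditions} is replaced by
\[
\eta=\frac{c_1\epsilon^2\delta^2\,\gap}{\Lambda k^3\log^3\xi},\qquad
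T=\left\lceil\frac{c_2(\log\xi+1/\epsilon)}{\gap\cdot\eta}\right\rceil,\qquad
T'=\left\lceil\frac{c_3(\log\xi+1/\epsilon)\,\lambda_1}{\gap\cdot\gmix}\right\rceil,
\]
for any constants $c_2\ge48$, $c_3\ge21$ and $0<c_1\le10^{-6}/c_2$.
\end{corollary}

The constants are chosen in the same order as in \cite{MMM}, whose Appendix~A also takes $c_1$ small relative to $c_2$. Their additional hypothesis $\gmix\le1/n$ is not needed.

Theorem~\ref{thm:main} permits shorter runs. With $\eta=\epsilon\delta\,\gap/(10^5k\Lambda\ell)$, the least $T,T'$ meeting the last two conditions of \eqref{eq:conditions} also meet the first, and
\begin{equation}\label{eq:rounds}
T=O\Big(\frac{k\Lambda\ell^2}{\epsilon\delta\,\gap^2}\Big),\qquad T'=\Big\lceil\frac{7\ell}{\gmix}\Big\rceil.
\end{equation}

\section{Distributed community detection}

We illustrate \eqref{eq:rounds} with the reduction of \cite[Section~4.1]{MMM}. In the \emph{$(n,p,q)$-weighted model}, the $n\ge4$ nodes form two communities of equal size. A pair is drawn with probability proportional to $p$ if it lies inside a community and to $q$ otherwise, where $p>q>0$. Each node runs the protocol with $k=2$ and takes the sign of its entry of $\hat v_2$ as its label.

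\begin{corollary}[Approximate community detection]
Let $\rho=\min(q,p-q)/(p+q)$. For suitable $\eta,T,T'$ with $T+T'=O\big(n\ell^2/(\epsilon\delta\rho^2)\big)$, with probability at least $1-\delta$ all but $\epsilon n$ labels are correct, up to exchanging the two labels.
\end{corollary}

\begin{proof}
Here $D=\frac2nI$. Direct computation gives $\lambda_1=4/n$ and $v_2=\chi/\sqrt n$, where $\chi\in\{\pm1\}^n$ indicates the communities, together with
\[
\lambda_1-\lambda_2\ge\frac{4q}{n(p+q)},\qquad \lambda_2-\lambda_3\ge\frac{2(p-q)}{n(p+q)},\qquad \lambda_2(H)=1-\frac{\lambda_1-\lambda_2}2.
\]
Apply Theorem~\ref{thm:main} and \eqref{eq:rounds} with $\Lambda=8/n$, $\gap=\gmix=2\rho/n$ and error $\epsilon/5$. For one choice of sign, $\norm{\pm\hat v_2-v_2}^2\le1+(1+\epsilon/5)^2-2(1-\epsilon/5)\le\epsilon$. Each wrong label contributes at least $1/n$ to the left side.
\end{proof}

The corresponding bound in \cite{MMM} is $\tilde O\big(n/(\epsilon^3\delta^2\rho^2)\big)$. We do not revisit their treatment of the stochastic block model or their cleanup phase.

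\appendix

\section{Error bound for Oja's method}\label{app:oja}

We keep the notation of Section~\ref{sec:oja} and set $m_j=(1+\eta\mu_j)^T$. The first lemma is all that we use about the distribution of $B$.

\begin{lemma}[Two determinants]\label{lem:moments}
For $0\le j\le n$ and every fixed $X\in\R^{n\times j}$ with orthonormal columns,
\[
\E\det(V_j^\top BV_j)=m_j\qquad\text{and}\qquad \E\vol(BX)^2\le m_j^2\,e^{2\eta^2T\mu_j}.
\]
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. Otherwise fix $Y\in\R^{n\times j}$ of rank $j$ and consider one factor $A=I+\eta xx^\top$. Recall that $\det(C+yz^\top)=\det C+\tr(yz^\top\adj C)$ for every square $C$, where the adjugate satisfies $C\adj C=(\det C)I$.

Take $C=V_j^\top Y$. Since $V_j^\top MY=\diag(\lambda_1,\dots,\lambda_j)\,C$,
\[
\E\det(V_j^\top AY)=\det C+\eta\tr(V_j^\top MY\adj C)=(1+\eta\mu_j)\det(V_j^\top Y).
\]
Next take $C=Y^\top Y$. Since $A^2=I+(2\eta+\eta^2\norm x^2)xx^\top$,
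\[
\vol(AY)^2\le\big(1+(2\eta+2\eta^2)\,x^\top P_Yx\big)\vol(Y)^2.
\]
As $P_Y$ is an orthogonal projection of rank $j$, we have $\E x^\top P_Yx=\tr(P_YM)\le\mu_j$. So the factor in parentheses has mean at most $1+2\eta\mu_j+2\eta^2\mu_j\le(1+\eta\mu_j)^2e^{2\eta^2\mu_j}$. Both claims follow by iterating over the $T$ independent factors.
\end{proof}

The second lemma compares a Gaussian start with a fixed one. The product of norms in it is an upper bound on the singular value ratio $\sigma_{i+1}(B)/\sigma_i(B)$.

\begin{lemma}[Gaussian start]\label{lem:start}
Fix an invertible $B\in\R^{n\times n}$ and $\beta\in(0,\frac12]$, and let $Y=BV_i$. For Gaussian $G\in\R^{n\times i}$, with probability at least $1-2\beta$,
\[
d(Y,BG)\le\frac{n^3}{\beta^2}\,\norm{(I-P_Y)B}_F\,\norm{Y^+}_F.
\]
\end{lemma}

\begin{proof}
Let $F=Y^+B$. Then $FV_i=I$, so $\norm{F^\top z}\ge\norm{V_i^\top F^\top z}=\norm z$ for all $z\in\R^i$. Condition on all columns of $G$ except the $j$th, $g_j$, and choose a unit vector $z$ orthogonal to the other $i-1$ columns of the square matrix $FG$. The distance $h_j$ from $Fg_j$ to their span is at least $|z^\top Fg_j|$, and $z^\top Fg_j$ is Gaussian with variance at least $1$. Hence $h_j>0$ almost surely, and $h_j<\beta/n$ with probability at most $\beta/n$.

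By \eqref{eq:delete} and a union bound, $\norm{(FG)^{-1}}\le n^2/\beta$ except with probability $\beta$. By Markov's inequality, $\norm G_F\le n/\beta$ except with probability $\beta$. Finally, $Y^+P_{BG}=FG\,(BG)^+$, and therefore
\[
(I-P_Y)P_{BG}=(I-P_Y)BG\,(BG)^+=(I-P_Y)B\cdot G\,(FG)^{-1}\cdot Y^+P_{BG}.
\]
Taking norms proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oja}]
Let $Y=BV_i$. We show that $Y$ is close to both $V_i$ and $BG$.

\emph{$Y$ is close to $V_i$.} Put $a=\det(V_i^\top Y)/m_i$ and $s=\vol(Y)/m_i$, so that $a^2\le s^2$ by \eqref{eq:angle}. Lemma~\ref{lem:moments} gives $\E a=1$ and
\[
\E\big[(a-1)^2+(s^2-a^2)\big]=\E s^2-1\le e^{\alpha^2\beta/2}-1\le\alpha^2\beta.
\]
By Markov's inequality, except with probability $\beta$, both $(a-1)^2$ and $s^2-a^2$ are at most $\alpha^2$. In that case $s\ge a\ge\frac12$, and so by \eqref{eq:angle},
\begin{equation}\label{eq:warm}
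\vol(Y)\ge m_i/2\qquad\text{and}\qquad d(V_i,Y)\le2\alpha.
\end{equation}

\emph{$Y$ is close to $BG$.} By \eqref{eq:add} and \eqref{eq:delete},
\begin{align*}
\vol(Y)^2\,\norm{(I-P_Y)B}_F^2&=\sum_{j>i}\vol\big(B[V_i,v_j]\big)^2,\\
\vol(Y)^2\,\norm{Y^+}_F^2&=\sum_{j\le i}\vol\big(B(V_i)_{-j}\big)^2.
\end{align*}
Each sum has at most $n$ terms. Since $\mu_{i\pm1}\le2\mu_i$ and $e^{\alpha^2\beta}\le2$, Lemma~\ref{lem:moments} bounds their means by $2nm_{i+1}^2$ and $2nm_{i-1}^2$ respectively. Except with probability $2\beta$, neither sum exceeds $1/\beta$ times its bound. Together with \eqref{eq:warm}, and writing $\tau=\eta/(1+\eta\mu_i)$, this gives
\begin{align*}
\norm{(I-P_Y)B}_F\,\norm{Y^+}_F
&\le\frac{8n}\beta\cdot\frac{m_{i+1}m_{i-1}}{m_i^2}\\
&=\frac{8n}\beta\big[(1+\tau\lambda_{i+1})(1-\tau\lambda_i)\big]^T
\le\frac{8n}\beta\,e^{-\tau T(\lambda_i-\lambda_{i+1})}.
\end{align*}
Dividing the first hypothesis of the theorem by the second shows that $\eta\le\frac12$, because $\mu_i\ge\lambda_i-\lambda_{i+1}$. Hence $\tau\ge\eta/2$, and the exponential is at most $(\alpha\beta/n)^4$. Now apply Lemma~\ref{lem:start} conditionally on $B$. Except with a further probability $2\beta$,
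\[
d(Y,BG)\le\frac{n^3}{\beta^2}\cdot\frac{8n}\beta\cdot\Big(\frac{\alpha\beta}n\Big)^4\le\alpha.
\]
The triangle inequality and \eqref{eq:warm} complete the proof.
\end{proof}

\section{Orthogonalization and eigenvector proofs}\label{app:orth}

Here $\epsilon,\delta,\ell$ and $\gmix$ are as in Theorem~\ref{thm:main}.

\begin{lemma}[Gossip orthogonalization]\label{lem:orth}
Fix any $Q\in\R^{n\times k}$ of rank $k$, with rows $q_u^\top$. Let $L=\chol(Q^\top Q)$ and $\tilde V=Q(L^\top)^{-1}$, which has orthonormal columns. If $T'\gmix\ge7\ell$, then with probability at least $1-\delta/2$, Steps 3--5 return $\hat V$ with $\norm{\hat V-\tilde V}_F\le\epsilon/2$.
\end{lemma}

\begin{proof}
One averaging round acts on the nodes' values by the orthogonal projection $K=I-\frac12(e_u-e_v)(e_u-e_v)^\top$. It fixes the all-ones vector $\mathbf 1$, and $\E K=H$ by \eqref{eq:means}. So for $z\perp\mathbf 1$ we have $Kz\perp\mathbf 1$ and $\E\norm{Kz}^2=z^\top Hz\le e^{-\gmix}\norm z^2$. Let $\Pi$ be the product of the $T'$ projections. Iterating this bound on each column of $nI-\mathbf 1\mathbf 1^\top$ gives
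\[
\E\sum_{u,w}(n\Pi_{uw}-1)^2\le n^3e^{-7\ell}.
\]
Put $\kappa=\epsilon^2/(16k^2)$. By Markov's inequality, $|n\Pi_{uw}-1|\le\kappa$ for all $u,w$, except with probability $256n^3k^4\epsilon^{-4}e^{-7\ell}\le\delta/2$. After Step~4 we have $R_u=\sum_wn\Pi_{uw}\,q_wq_w^\top$, whereas $LL^\top=\sum_wq_wq_w^\top$. On this event, therefore,
\[
(1-\kappa)LL^\top\preceq R_u\preceq(1+\kappa)LL^\top\qquad\text{for all }u.
\]

Node $u$ outputs $N_uy_u$, where $y_u=L^{-1}q_u$ is its row of $\tilde V$ and $N_u=\chol(R_u)^{-1}L$. Since $N_u^\top N_u=L^\top R_u^{-1}L$, the squared singular values of $N_u$ lie in $[\frac1{1+\kappa},\frac1{1-\kappa}]\subseteq[(1-\kappa)^2,1+2\kappa]$. Moreover, $N_u$ is triangular with positive diagonal. Its diagonal entries are thus eigenvalues, and each is at least the smallest singular value. Hence
\[
\norm{N_u-I}_F^2=\norm{N_u}_F^2-2\tr N_u+k\le k(1+2\kappa)-2k(1-\kappa)+k=4k\kappa.
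\]
Summing over the nodes, $\norm{\hat V-\tilde V}_F^2\le4k\kappa\sum_u\norm{y_u}^2=4k^2\kappa=\epsilon^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\alpha=\sqrt{\epsilon/72}$ and $\beta=\delta/(10k)$. Then $\alpha^2\beta/4=\epsilon\delta/(2880k)$ and $\log\frac n{\alpha\beta}\le2\ell$. So by \eqref{eq:conditions}, Theorem~\ref{thm:oja} applies for every $i\le k$ to the matrix $G_i$ of the first $i$ columns of $Q_0$. With probability at least $1-\delta/2$,
\[
\norm{P_{BG_i}-P_{V_i}}\le3\alpha\qquad\text{for all }i\le k.
\]
Let $\tilde v_1,\dots,\tilde v_k$ be the columns of the matrix $\tilde V$ of Lemma~\ref{lem:orth}, for $Q=BQ_0$. As $L^\top$ is upper triangular, the first $i$ of them are an orthonormal basis for the span of $BG_i$. Thus $\tilde v_i\tilde v_i^\top=P_{BG_i}-P_{BG_{i-1}}$, and likewise $v_iv_i^\top=P_{V_i}-P_{V_{i-1}}$, where projections with index $0$ vanish. It follows that $d(v_i,\tilde v_i)\le6\alpha$, so
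\[
|\tilde v_i^\top v_i|\ge(\tilde v_i^\top v_i)^2\ge1-36\alpha^2=1-\epsilon/2.
\]
The rounds of Step~4 are independent of $Q$. By Lemma~\ref{lem:orth}, except with a further probability $\delta/2$, we have $\norm{\hat v_i-\tilde v_i}\le\epsilon/2$ for all $i$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mmm}]
Suppose first that $\xi\ge3/2$, so that $\log\xi\ge0.4$. We check \eqref{eq:conditions}, using $\gap\le\lambda_1\le\min(\Lambda,2)$. Its last two conditions hold because $\ell=\log\xi+\log(10\,\gap)\le3(\log\xi+1/\epsilon)$. For the first, note that $\eta\le1$, so rounding up at most doubles $T$, and
\[
\eta^2T\Lambda\le\frac{2c_1c_2\,\epsilon^2\delta^2(\log\xi+1/\epsilon)}{k^3\log^3\xi}
\le2c_1c_2\,\frac{1+\log\xi}{\log^3\xi}\cdot\frac{\epsilon\delta}k
\le44c_1c_2\,\frac{\epsilon\delta}k\le\frac{\epsilon\delta}{3000k}.
\]

The case $\xi<3/2$ is degenerate: it forces $n=2$, $k=1$ and $\epsilon,\delta>2/3$. Every $x_t$ then equals $\pm\sqrt2\,v_1$, so Step~2 can only reduce the angle between $Q$ and the line through $v_1$. That angle starts below $\pi/4$ with probability $\frac12$, and one averaging round is exact, so the conclusion again holds.
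\end{proof}

\end{document}
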